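# Separating Interleaved Markov Chains on Disjoint State Sets: Stream Length versus Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long a stream of interleaved Markov chains must be observed, and how much must be remembered, to decide which states belong to which chain. Suppose that the state sets are disjoint, every state has frequency at least $1/n$, and the chains are $\gamma$-far from memoryless, where $\gamma\le1/8$. Suppose also that the number of chains, the mixing time and the conditioning of the switch are bounded. For storage of $S=\tilde\Omega(n/\gamma)$ bits, we show that the optimal worst-case length is, up to logarithmic factors,

$$\max\Big\{\frac{n^{3/2}}{\gamma^2},\ \min\Big\{\frac{n^3}{\gamma^4S},\ \frac{n^{5/2}}{\gamma^2\sqrt S}\Big\}\Big\}.$$

Above this length a one-pass polynomial-time algorithm finds the exact partition. Below it, no algorithm does appreciably better than guessing.

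## 1 Introduction

We consider several Markov chains, on disjoint sets of states, that take turns writing their states to a common stream. Batu, Guha and Kannan [1] introduced the problem of inferring such a mixture. Its core is to find the partition of the states, because the stream then splits into ordinary trajectories. They solved this in polynomial time when each chain can take two turns in a row. They closed by asking how short the observation can be, what can be inferred when it is too short, and whether computation or storage can be exchanged for length. We answer these questions, up to logarithmic factors, for a bounded number of rapidly mixing chains under a well-conditioned switch.

The algorithm of [1] estimates the frequencies of individual pairs and triples. Its length bound is quadratic in the cover time, and hence at least quadratic in the number of states of a chain. Seroussi, Szpankowski and Weinberger [14] prove that penalized maximum likelihood over all partitions is consistent, also for chains of higher order. Their guarantee is asymptotic. Sanders, Proutière and Yun [13] cluster the states of one chain from a short trajectory, but there the states of a cluster share their transition probabilities. The mixtures of Gupta, Kumar and Vassilvitskii [8] generate each trajectory from a single chain. Trade-offs between memory and samples are known for distribution testing [2, 3, 10] and for planted structures [6]. We know of no earlier subquadratic length bound, and no earlier trade-off, for interleaved chains.

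The question matters in applications proposed in [1], such as packet streams and server logs. Alphabets there are large, and one may never see, let alone store, most of the possible transitions. We show that the sources can be separated anyway. In the basic case about $\sqrt n$ visits to each state suffice, although a state may have order $n$ successors.

### 1.1 Our Model

Let $M_1,\dots,M_k$ be ergodic chains on disjoint sets $V_1,\dots,V_k\subseteq[n]$, with stationary distributions $\pi_l$. A *switch* is an irreducible Markov chain $A$ on $[k]$, with stationary distribution $a$. At each step the switch moves, and the chain it selects makes a transition and outputs its new state. This is the chain-dependent mixture of [1]. The mixture is *simple* if all rows of $A$ are equal. We allow $A$ to be periodic and to have zeros anywhere, including on the diagonal.

For $i\in V_l$ put

$$\mu(i)=a_l\pi_l(i),\qquad \Delta_i(j)=M_l(i,j)-\pi_l(j),\qquad \gamma_i=\tfrac12\sum_j|\Delta_i(j)|,$$

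where $\Delta_i$ is zero outside $V_l$. Chain $l$ is *$\gamma$-far* (from memoryless) if $\sum_i\pi_l(i)\gamma_i\ge\gamma$. For $l\ne l'$, let $d(l,l')$ be the least $s$ with $A^s(l,l')>0$. The *hidden chain* consists of the switch together with the current states of all $k$ chains. Its lazy version stays put with probability $1/2$.

**Definition 1.** *A mixture is $(n,\gamma,\beta,\tau)$-regular if*

1. *$\mu(i)\ge1/n$ for every state $i$;*
2. *all chains, with at most one exception, are $\gamma$-far;*
3. *$a_l\ge\beta$ for all $l$, and $A^{d(l,l')}(l,l')\ge\beta$ for all $l\ne l'$;*
4. *after $\tau$ steps from any start, the lazy hidden chain is within $1/4$ of stationarity in total variation.*

Every mixture with at most one memoryless chain is regular for some parameters. Two memoryless chains in a simple mixture cannot be separated at all [1]. For a simple mixture, condition 3 only says that the mixing probabilities are at least $\beta$. No bound is placed on individual transition probabilities of the $M_l$.

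An algorithm knows $n,\gamma,\beta,\tau$, but not $k$. It reads the stream once and may toss coins. Its *storage* is the number of bits it carries from one symbol to the next.

### 1.2 Our Results

Write $T^*(n,\gamma,S)$ for the expression displayed in the abstract, and let $\kappa=2\beta^{-1}\log_2(n\tau/\gamma)$, with $n\ge2$. Section 3 proves the following.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every $S\ge\kappa^Cn/\gamma$, an algorithm with storage $S$ reads at most $\kappa^C\tau\,T^*(n,\gamma,S)$ symbols of any $(n,\gamma,\beta,\tau)$-regular mixture, from any initial state, and outputs $\{V_1,\dots,V_k\}$ with probability at least $1-1/n$. It runs in time polynomial in $n,1/\gamma,1/\beta,\tau$.*

Section 4 shows that a slightly shorter stream rules out even partial inference.

**Theorem 2.** *Let $n$ be large, $\gamma\le1/8$, $S\ge n$ and $0<\varepsilon<1$. There is a distribution on $(n,\gamma,1/2,30)$-regular simple mixtures of two chains with the following property. Any algorithm with storage $S$ that reads at most $\varepsilon T^*(n,\gamma,S)/\ln n$ symbols of the stationary stream labels an expected fraction at most $\frac12+O(\sqrt\varepsilon+n^{-1/2})$ of the states correctly. This holds under the better naming of the two chains, and for unlimited running time.*

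For small constants $\gamma,\beta$ and a large constant $\tau$, the optimal length is therefore

$$\tilde\Theta\big(n^{3/2}+n^3/S\big)\qquad\text{for all }S\ge n\operatorname{polylog}n.$$

Storage can be exchanged for length until both reach $n^{3/2}$. Unlimited computation saves only logarithmic factors. In contrast, estimating the transition matrices takes $\Omega(n^2)$ symbols and bits even when the partition is given (see the end of Section 4).

The algorithm starts from the revealing triples of [1], which we extend to longer lags. They attach to each state a signed measure on pairs of states that depends only on its chain. Clustering $n$ objects by distributions on $n^2$ points resembles the bipartite block model, where Feldman, Perkins and Vempala [5] obtain the same exponent $3/2$. Their distributions are nearly flat, while ours can be very uneven. Two steps deal with this: a contraction inequality that charges noise to signal (Lemmas 2 and 3), and a final phase that tests each state only against other chains (Section 3.4).

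We also borrow the idea of storing one sample and comparing a second against it from [3], the use of signs of count differences from [7], and low-rank projection from [11]. The lower bound adapts Paninski's construction [12] and the step-by-step information argument of [3].

## 2 Preliminaries and Notation

We write $x\lesssim y$ if $x\le\kappa^{O(1)}y$. Let $K=\lfloor1/\beta\rfloor\ge k$ and $\Lambda=\kappa^{C_1}$. The absolute constant $C_1$ is chosen last, and no exponent hidden in $\lesssim$ depends on it. Multiplying $n$ by a power of $\kappa$ preserves regularity and affects only the constant in Theorem 1, so we assume $n\ge\Lambda$. "With high probability" (w.h.p.) means failure probability $n^{-c}$ for as large a constant $c$ as we need. All union bounds are over polynomially many events.

Let $(X_t)_{t\in\mathbb Z}$ be the stationary stream, and let $c_t$ be the chain of $X_t$. Put $P_u(i,j)=\Pr[X_u=j\mid X_0=i]$.

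**Windows.** A *window* is a sample of $(X_{-K},\dots,X_K)$. Skipping $\mathrm{Binomial}(x\tau,1/2)$ symbols runs the lazy hidden chain for $x\tau$ steps. This leaves it within $2^{-x}$ of stationarity, whatever the past. We use $\lesssim n^2/\gamma^2$ windows in all. At a cost of $\lesssim\tau$ symbols each, they can thus be coupled w.h.p. with independent stationary windows, and we treat them as such.

**Equalizing frequencies.** We split states as in [4]. From $O(n\log n)$ windows we obtain empirical frequencies $\hat\mu$ that w.h.p. are within a factor 2 of $\mu$. From then on, replace each occurrence of $i$ by a uniformly random one of $\lceil n\hat\mu(i)\rceil$ copies. The result is again a mixture, with the same switch and the same values $\gamma_i$. We may therefore assume that there are at most $2n$ states and that

$$\frac1{3n}\le\mu(i)\le\frac2n,\qquad \pi_l(i)\le\frac2{\beta n},\qquad |V_l|\ge\frac{\beta n}2.\tag{1}$$

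We need two facts about Poisson variables. The first consists of the scalar and matrix Bernstein inequalities [15], applied to Poisson variables as limits of binomials.

**Proposition 1.** *Let $Z$ be a linear combination of independent Poisson variables with coefficients in $[-1,1]$, and let $\operatorname{Var}Z\le\sigma^2$. Then*

$$\Pr[|Z-\mathbb EZ|\ge x]\le2\exp\Big(-\frac{x^2}{2\sigma^2+2x/3}\Big).$$

*Suppose a $d_1\times d_2$ matrix has independent entries of this form, and the variances in each row and each column sum to at most $\sigma^2$. Then the same bound holds for its deviation in spectral norm, with $d_1+d_2$ in place of the leading 2.*

Let $\Psi(x)=x^2/(1+x)$ for $x\ge0$. This function is convex and increasing, and $\Psi(cx)\le c^2\Psi(x)$ for $c\ge1$. Moreover,

$$\Psi(x)\le x\min(1,x)\le2\Psi(x),\qquad \max\{\Psi(x+y),\ y\min(1,x)\}\le2\Psi(x)+2\Psi(y).\tag{2}$$

The second fact is a version of [7, Proposition 4].

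**Proposition 2.** *Let $N,N'$ be independent Poisson variables with $\mathbb E(N-N')=e\ge0$ and $\mathbb E(N+N')=y$. Then $F=\operatorname{sign}(N-N')$, with $\operatorname{sign}0=0$, satisfies*

$$\mathbb EF=\Omega\Big(\frac e{e+\sqrt{1+y}}\Big),\qquad \mathbb EF^2\le\min(1,y),\qquad e^2\operatorname{Var}F\le8\Psi(y).$$

*Proof.* Assume $y>0$. Given $N+N'=u$, the variable $F$ is the sign of a sum of $u$ independent signs of mean $b=e/y$. Call its mean $f_u(b)$. For even $u\ge2$ we have $f_u=f_{u-1}$, and for odd $u$,

$$f_u'(b)=u\binom{u-1}{(u-1)/2}\Big(\frac{1-b^2}4\Big)^{(u-1)/2}.$$

Hence $f_u(b)=\Omega(\min(1,b\sqrt u))$. The first claim follows because $\Pr[u\ge1]\ge y/2$ when $y\le1$, and $\Pr[u\ge y/2]\ge1/8$ when $y>1$. The second claim is immediate. For the third, use $e\le y$ if $y\le1$. Otherwise Chebyshev's inequality gives $e^2\operatorname{Var}F\le4e^2\Pr[N\le N']\le4y$. ∎

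## 3 Separating the Chains from a Short Stream

The algorithm has two parameters. It takes about $m=\lambda n$ samples per state at a time, and it watches about $R$ states. Section 3.5 chooses them so that

$$\lambda\gamma^2\le1,\qquad R\lambda^2\gamma^4=\Lambda,\qquad R\le n,\qquad\text{and either }R=n\text{ or }R\ge\Lambda/\gamma.\tag{3}$$

Put $\rho=\min(1,\lambda)$, $v=\lambda\rho$, $B=m\rho=nv$ and $\eta=\gamma^2\sqrt{\lambda/\rho}$. Then (3) gives

$$\eta\le\gamma,\qquad R\eta^2v=\Lambda,\qquad m\ge B\ge Rv\ge\Lambda,\qquad R\rho\ge\Lambda.\tag{4}$$

### 3.1 Spliced Triples

For lags $s,t\in[K]$, define

$$P^+(i,j\mid p)=\Pr[X_{-s}=i,\ X_t=j\mid X_0=p],$$

$$P^-(i,j\mid p)=\Pr[X_{-s}=i\mid X_0=p]\,P_t(p,j).$$

One window centered at $p$ gives a sample of $P^+$. The left half of one such window and the right half of another give a sample of $P^-$.

**Lemma 1.** *Let $i\in V_l$ and $p\in V_{l'}$.*

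*(a) For all lags, $(P^+-P^-)(i,j\mid p)$ depends on $p$ only through $l'$. It vanishes unless $l\ne l'$ and $j\in V_l$. If $i,j\notin V_{l'}$, then $P^+$ and $P^-$ each depend on $p$ only through $l'$.*

*(b) If $l\ne l'$ and $(s,t)=(d(l,l'),d(l',l))$, the difference equals $c\,\pi_l(i)\Delta_i(j)$, where $c\in[\beta^3,1]$ depends only on $l,l'$.*

*(c) If $k\ge2$, there are lags depending only on $l$ for which $\sum_p(P^+-P^-)(i,j\mid p)=c_i\Delta_i(j)$, with $1\lesssim c_i\lesssim1$.*

*Proof.* Given $X_0=p$, the path of the switch has its law conditioned on $c_0=l'$. In particular, its past and future are independent. Condition also on this path. The law of $X_{-s}$ then depends only on the past of the path, and the law of $X_t$ only on its future. So $P^-$ is the average over paths of the product of these two laws.

The two symbols are conditionally independent if they come from different chains. By the Markov property, they are also conditionally independent if both come from chain $l'$. In the remaining case $j\in V_l$ and $l\neq l'$, and

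$$(P^+-P^-)(i,j\mid p)=\pi_l(i)\,\mathbb E\big[\mathbf 1\{c_{-s}=c_t=l\}\big(M_l^\xi(i,j)-\pi_l(j)\big)\ \big|\ c_0=l'\big],\tag{5}$$

where $\xi$ counts the turns of chain $l$ in $(-s,t]$. Given the path, all other chains are independent of chain $l'$. This proves (a).

In (b), both halves of a contributing path are shortest paths, so $\xi=1$. Thus $c=a_lA^s(l,l')A^t(l',l)/a_{l'}\ge\beta^3$.

For (c), choose $l^*\ne l$ minimizing $d(l,l^*)+d(l^*,l)$, and take the lags from (b) for this pair. No closed walk through $l$ and another chain is shorter than $s+t$. Hence $\xi=1$ in (5) for every $l'\ne l$. Each $p$ therefore contributes $\pi_l(i)\Delta_i(j)$ times a coefficient in $[0,1]$, and the coefficient is at least $\beta^3$ on $V_{l^*}$. Now apply (1). ∎

A *batch* with lags $(s,t)$ consists, for every state $p$, of $\mathrm{Poisson}(m)$ samples from each of $P^\pm(\cdot,\cdot\mid p)$. Its counts $N^\pm(i,p,j)$ are independent Poisson variables with means $mP^\pm(i,j\mid p)$. By (1), a batch takes $O(mn)$ windows w.h.p. Its triples can be produced one at a time, using two counters and one pending symbol per state. The batch itself is never stored.

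### 3.2 Dictionaries

Fix $i\in V_l$. Put $x_j=m|\Delta_i(j)|$ and $D=\sum_j\Psi(x_j)$. For given lags, let

$$y_j=m\sum_p(P^++P^-)(i,j\mid p).$$

This is the expected number of triples in a batch that begin with $i$ and end with $j$. Since $1\le3n\mu(p)$ and $\mu(i)\le2/n$,

$$y_j\le6m\big(P_{s+t}+P_sP_t\big)(i,j),\qquad \sum_jy_j\le12m.\tag{6}$$

Large values of $y_j$ cause noise. The next lemma shows that they occur only when the signal $D$ is large too.

**Lemma 2.** *For all lags, $\sum_j\Psi(y_j)\lesssim B+D$.*

*Proof.* For a distribution $q$, define

$$\Phi(q)=n\sum_j\mu(j)\,\Psi\big(\lambda q(j)/\mu(j)\big).$$

By (1), $\Phi(q)$ is within constant factors of $\sum_j\Psi(mq(j))$. The function $\Phi$ is convex. By Jensen's inequality, $\Phi(qP)\le\Phi(q)$ for every stochastic matrix $P$ that preserves $\mu$. Both $P_t$ and the block-diagonal matrix with blocks $M_1,\dots,M_k$ preserve $\mu$.

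For $u\ge1$, the row $P_u(i,\cdot)$ is a convex combination of rows $M_l^\xi(i,\cdot)$ with $\xi\ge1$ and of distributions $\pi_{l'}$. So for $q=P_{s+t}(i,\cdot)$ and for $q=(P_sP_t)(i,\cdot)$,

$$\Phi(q)\le\Phi(M_l(i,\cdot))+\max_{l'}\Phi(\pi_{l'}).$$

By (1), $\Phi(\pi_{l'})\lesssim n\Psi(\lambda)\le B$. By (2), $\Phi(M_l(i,\cdot))\lesssim B+D$. Apply (6). ∎

The *dictionary* of $i$ obtained from a batch is the function

$$F(j)=\operatorname{sign}\sum_p(N^+-N^-)(i,p,j).$$

Its *gain* is $g=m\sum_jF(j)\Delta_i(j)$. For a second pair of lags, with expected counts $y'_j$, its *load* is $w=\sum_jF(j)^2y'_j$.

**Lemma 3.** *Suppose $\gamma_i\ge\gamma/2$ and the dictionary uses the lags of Lemma 1(c). For any fixed second pair of lags, with probability at least $0.8$,*

$$g\sqrt{\frac B{B+w}}\ \gtrsim\ G_0:=B\eta\,\frac{\gamma_i}\gamma.$$

*Proof.* The values $F(j)$ are independent. Proposition 2, Lemmas 1(c) and 2, and (2) give

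$$\mathbb Eg\gtrsim G:=\sum_j\frac{x_j^2}{x_j+\sqrt{1+y_j}},\qquad \operatorname{Var}g\lesssim B+D,\qquad \mathbb Ew\le\sum_j\min(1,y_j)\,y_j'\lesssim B+D.$$

For weights $\phi_j\ge0$, the Cauchy–Schwarz inequality gives

$$G\ge\frac{\big(\sum_j\phi_jx_j\big)^2}{\sum_j\phi_j^2\big(x_j+\sqrt{1+y_j}\big)}.$$

First take $\phi_j=1$. We have $\sum_jx_j=2m\gamma_i$, and (6) gives $\sum_j\sqrt{1+y_j}=O(n\sqrt{\lambda/\rho})$. Using $\lambda\gamma^2\le1$ and $\gamma_i\ge\gamma/2$, we obtain

$$G\gtrsim\min\big\{m\gamma_i,\ m\sqrt{\lambda\rho}\,\gamma_i^2\big\}\gtrsim m\sqrt{\lambda\rho}\,\gamma\gamma_i=G_0.$$

Next take $\phi_j=\min(1,x_j)$. The numerator is at least $D^2$. The denominator is at most $\sum_j(2\phi_jx_j+\phi_jy_j)$, which is $\lesssim B+D$ by (2) and Lemma 2. So $G\gtrsim D$ whenever $D\ge B$. In all cases $B+D\lesssim B+G$.

By (4), $B\eta/2\le G_0\le B$. Therefore

$$\frac{G^2}{B+G}\gtrsim\frac{G_0^2}B\ge\frac{B\eta^2}4\ge\frac\Lambda4.$$

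For large $C_1$, Chebyshev's inequality now gives $g\gtrsim G$ with probability $0.9$. Markov's inequality gives $w\lesssim B+G$ with probability $0.9$. On both events,

$$\frac{g^2B}{B+w}\gtrsim\frac{G^2B}{B+G}\gtrsim G_0^2.\qquad∎$$

### 3.3 A Matrix of Low Rank

The correct lags are unknown, so we try all of them. A *type* consists of dictionary lags $(s,t)\in[K]^2$, probing lags $(s',t')\in[K]^2$, and one of $\Theta(\log n)$ repetition indices. A *row* $r$ consists of a watched state $i_r$ and a type. Every batch below is fresh.

```
Build_Rows
  Watch each state independently with probability R/n
  For each type
    Draw a batch with the dictionary lags; for each row r of this type
      F_r ← the dictionary of i_r
    Draw a batch with the probing lags; for each row r of this type
      ŵ_r ← Σ_{p,j} F_r(j)² (N⁺ + N⁻)(i_r, p, j)
      ω_r ← sqrt( B / (B + ŵ_r) )
```

W.h.p. at most $4R$ states are watched, so the number $R'$ of rows satisfies $R'\lesssim R$.

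A *reading* draws one new batch per type, with the probing lags, and computes

$$\hat H(r,p)=\omega_r\sum_jF_r(j)\,(N^+-N^-)(i_r,p,j),$$

$$\hat Q(r,p)=\omega_r^2\sum_jF_r(j)^2\,(N^++N^-)(i_r,p,j).$$

Condition on the outcome of `Build_Rows`. The entries of $\hat H$ are then independent, and Proposition 1 applies to them because $\omega_r\le1$. Their variances are $Q(r,p)=\mathbb E\hat Q(r,p)$. By Lemma 1(a), all columns $p\in V_l$ of $\hat H$ have the same mean $h_l$, and

$$h_l(r)=0\quad\text{whenever }i_r\in V_l.\tag{7}$$

**Lemma 4.** *There is an absolute constant $C_0$ such that, with $\delta=\kappa^{-C_0}R\eta v$ and $U=\kappa^{C_0}Rv$, the following hold w.h.p.*

*(a) If $l\ne l'$ and chain $l'$ is $\gamma$-far, then $\sum_{r:\,i_r\in V_{l'}}|h_l(r)|\ge\delta$.*

*(b) Every row of $Q$ sums to at most $2nv$. All but at most $\beta n/100$ columns sum to at most $U$.*

*(c) For every $l$ and every $p\in V_l$, we have $\sum_{r:\,i_r\notin V_l}Q(r,p)\le U$.*

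*Proof.* The count $\hat w_r$ is Poisson, with mean equal to the load $w_r$. Since $B\ge\Lambda$, w.h.p. $B+\hat w_r$ is within a factor 2 of $B+w_r$. Row $r$ of $Q$ then sums to $\omega_r^2w_r\le2B$. The sum of all entries is $\lesssim Rnv$, and (b) follows by Markov's inequality.

For (a), call $i\in V_{l'}$ *useful* if $\gamma_i\ge\gamma/2$. By (1), the values $\gamma_i$ of the useful states sum to at least $\beta n\gamma/4$. Those of the watched useful states sum to at least $\beta R\gamma/8$ w.h.p. This is immediate if $R=n$, and follows from the Chernoff bound if $R\ge\Lambda/\gamma$.

For each watched useful $i$, consider the types with the dictionary lags of Lemma 1(c) for chain $l'$ and the probing lags $(d(l',l),d(l,l'))$. W.h.p. some repetition satisfies the conclusion of Lemma 3. For that row, Lemma 1(b) gives

$$h_l(r)\ge\beta^3\pi_{l'}(i)\,\omega_r\,g\gtrsim v\eta\,\gamma_i/\gamma.$$

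Summing over $i$ proves (a).

For (c), fix $p\in V_l$ and a row with $i_r\notin V_l$. Split $Q(r,p)$ according to the last symbol $j$. By Lemma 1(a), the part with $j\notin V_l$ is the same for all $p\in V_l$. It is therefore at most $2nv/|V_l|\lesssim v$, and these parts sum over the rows to $\lesssim Rv$.

Now let $j\in V_l$. Since $i_r$ lies in another chain, (1) gives $P^+=P^-\lesssim P_{t'}(p,j)/n$ for the probing lags. So the rows of one type contribute

$$\lesssim\lambda\sum_{j\in V_l}P_{t'}(p,j)\,Z_j,$$

where $Z_j$ counts the rows of that type with $i_r\notin V_l$ and $F_r(j)\ne0$.

For such $i_r$ and $j$ we also have $P^+=P^-$ at the dictionary lags, for every center. Hence

$$y_j\le12mP_{s+t}(i_r,j)\le12m\pi_l(j)\lesssim\lambda.$$

Thus $F_r(j)\ne0$ with probability $\lesssim\rho$, independently over the rows. Since $R\rho\ge\Lambda$, w.h.p. every $Z_j\lesssim R\rho$. The total contribution is $\lesssim\lambda R\rho=Rv$. ∎

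By (4), $\delta^2/U\gtrsim\Lambda$. Choosing $C_1$ large therefore makes $\sqrt U/\delta$ smaller than any prescribed power of $1/\kappa$. We use this repeatedly below.

### 3.4 Recovering the Partition

Assume the conclusions of Lemma 4. At least one chain in every pair is $\gamma$-far, so (7) and Lemma 4(a) give $\|h_l-h_{l'}\|_1\ge\delta$ for $l\ne l'$.

For a set $E$ of rows, write $Q(E,p)=\sum_{r\in E}Q(r,p)$, and likewise for $\hat Q$. Let $E_0$ be the set of all rows. Since $U\ge\Lambda$, Proposition 1 shows that for fixed $E$, w.h.p.,

$$Q(E,p)\le U\ \Rightarrow\ \hat Q(E,p)\le2U\ \Rightarrow\ Q(E,p)\le4U.\tag{8}$$

**Lemma 5.** *From two readings one can compute w.h.p. the number $k$ and vectors $\hat h_1,\dots,\hat h_k$ that satisfy $\|\hat h_l-h_l\|_1\le0.03\delta$ after renumbering.*

*Proof.* Keep the columns with $\hat Q(E_0,p)\le2U$ in the first reading. By (8) and Lemma 4(b), at most $\beta n/100$ columns are lost, and each kept column has total variance at most $4U$.

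Restrict the second reading $\hat H$ to the kept columns, and let $H$ be its mean. Proposition 1 gives $\|\hat H-H\|\lesssim\sqrt{nv}$. Let $Z$ be a best approximation to $\hat H$ of rank at most $K$. Since $H$ has rank at most $K$,

$$\sum_p\|Z_p-H_p\|_1^2\le R'\|Z-H\|_F^2\le8KR'\|\hat H-H\|^2\lesssim nU.$$

Hence all but $\beta n/100$ of the kept columns are *accurate*, meaning $\|Z_p-H_p\|_1\le0.01\delta$.

Call a column of $Z$ *dense* if at least $\beta n/4$ columns lie within $\ell_1$ distance $0.02\delta$ of it. By (1), every chain has at least $\beta n/4$ accurate columns, and these are dense. Every dense column is within $0.02\delta$ of an accurate one, and so within $0.03\delta$ of some $h_l$. Output a maximal family of dense columns at pairwise distance at least $\delta/2$. It has exactly one member near each $h_l$. ∎

Let $\mathcal L\subseteq[k]$ and $l\in\mathcal L$. We say that $E$ *separates $l$ in $\mathcal L$* if

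$$\sum_{r\in E}|\hat h_l(r)-\hat h_{l'}(r)|\ge0.4\delta\qquad\text{for all }l'\in\mathcal L\setminus\{l\}.$$

The algorithm can check this condition. In a reading, a state $p$ *passes the test* $(l,E,\mathcal L)$ if $\hat Q(E,p)\le2U$ and, for all $l'\in\mathcal L\setminus\{l\}$,

$$\Big|\sum_{r\in E}\operatorname{sign}\big(\hat h_l(r)-\hat h_{l'}(r)\big)\big(\hat H(r,p)-\hat h_l(r)\big)\Big|\le0.1\delta.\tag{9}$$

**Lemma 6.** *Suppose that $E$ separates $l$ in $\mathcal L$ and that the reading is fresh. Then w.h.p.:*

- *(Soundness) No state of $V_{l'}$ with $l'\in\mathcal L\setminus\{l\}$ passes.*
- *(Completeness) Every $p\in V_l$ with $Q(E,p)\le U$ passes.*

*Proof.* By (8), states with $Q(E,p)>4U$ fail, and states with $Q(E,p)\le U$ meet the first condition. If $Q(E,p)\le4U$, each sum in (9) deviates from its mean by $\lesssim\sqrt U$, and hence by at most $0.01\delta$. For $p\in V_l$, every mean has absolute value at most $0.03\delta$. For $p\in V_{l'}$, the mean of the sum indexed by $l'$ is at most $-0.4\delta+0.03\delta$. ∎

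Testing on all rows misses the states of large variance. By Lemma 4(c), their excess variance lies in rows from their own chain. Those rows have mean zero by (7), so we can find and discard them.

```
Find_Chains                       (each phase uses fresh readings)
Phase 1: Compute ĥ_1, ..., ĥ_k by Lemma 5
Phase 2: For each l, V'_l ← the states passing (l, E_0, [k])
Phase 3: For each l, E_l ← the rows r with
           | average of Ĥ(r,p) over p ∈ V'_l | > δ/(4R')
Phase 4: L ← [k]
         While L is not empty
           Choose l ∈ L such that E_l separates l in L
           Assign to chain l all unassigned states passing (l, E_l, L)
           Remove l from L
```

**Lemma 7.** *W.h.p.* `Find_Chains` *returns the true partition.*

*Proof.* The set $E_0$ separates every $l$ in $[k]$. By Lemmas 4(b) and 6, $V'_l\subseteq V_l$ and $|V'_l|\ge\beta n/4$. The average in Phase 3 thus has mean exactly $h_l(r)$. By Lemma 4(b) and Proposition 1, its error is

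$$\lesssim\sqrt{v/n}\le\sqrt U/R,$$

and hence at most $\delta/(4R')$.

It follows that $E_l$ contains no row with $h_l(r)=0$. By (7) and Lemma 4(c), $Q(E_l,p)\le U$ for *every* $p\in V_l$.

Also, $E_l$ contains every row with $|h_l(r)|>\delta/(2R')$. If $l'\ne l$ is $\gamma$-far, then (7) and Lemma 4(a) give $\sum_{r\in E_l}|h_l(r)-h_{l'}(r)|\ge\delta/2$. The corresponding sum for the estimates is at least $0.44\delta$.

So Phase 4 always has a choice. It can take the exceptional chain if one remains in $\mathcal L$, and any chain otherwise. Its choices do not depend on the last reading. By Lemma 6 and induction, each iteration assigns exactly $V_l$. ∎

### 3.5 Length and Storage

*Proof of Theorem 1.* Correctness is Lemma 7. The algorithm draws $\lesssim1$ batches, so it reads $\lesssim\tau mn=\tau\lambda n^2$ symbols.

A dictionary table is indexed by pairs $(i,j)$ and a reading by pairs $(i,p)$, where $i$ is watched. Both are updated one triple at a time. By (6), w.h.p. each batch has $O(m)$ triples beginning with a given $i$. Each table therefore has $O(R\min(n,m))=O(Rn\rho)$ non-zero entries. We store the integer counts and apply the weights when needed. All other data are $\lesssim n$ numbers, for which $\lesssim1$ bits of precision suffice. Since $R\rho\ge1$, the storage is at most $\kappa^{C_2}Rn\rho$ for an absolute constant $C_2$.

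The algorithm halts if it would exceed either bound. Apart from sampling, counting and comparisons, it performs one singular value decomposition, so its running time is polynomial.

It remains to choose the parameters. Let $S_0=S/(\kappa^{C_2}\Lambda)$, which is at least $n/\gamma$ when $C$ is large. Put

$$x=\frac n{\gamma^4S_0},\qquad\lambda=\max\Big\{\frac{\sqrt{\Lambda/n}}{\gamma^2},\ \min(x,\sqrt x)\Big\},\qquad R=\frac\Lambda{\lambda^2\gamma^4}.$$

Then $R\le n$. Also $\lambda\gamma^2\le1$, because $n\ge\Lambda$ and $S_0\ge n$. If $R<n$, then $\lambda\le\sqrt x$, so $R\ge\Lambda S_0/n\ge\Lambda/\gamma$. Thus (3) holds.

Since $\max(\lambda,\lambda^2)\ge x$,

$$Rn\rho=\frac{\Lambda n}{\gamma^4\max(\lambda,\lambda^2)}\le\Lambda S_0,$$

so the storage is at most $S$. Finally, $\lambda n^2$ is at most a fixed power of $\kappa$ times $T^*(n,\gamma,S)$. ∎

## 4 A Negative Result

We construct mixtures in which a symbol reveals something about the partition only to an observer who remembers something about the transition that produced it.

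Choose an even $\nu$ with $n/8\le\nu\le n/4$, and put $\theta=4\gamma\le1/2$. The states are the pairs $(u,b)\in[\nu]\times\{\pm1\}$. Draw a uniformly random balanced labeling $\sigma:[\nu]\to\{\pm1\}$, and independent uniform signs $z(u,u')$. State $(u,b)$ belongs to chain $\sigma(u)$. Each chain is selected with probability $1/2$, and within a chain

$$M\big((u,b),(u',b')\big)=\frac{1+\theta z(u,u')b'}\nu.$$

**Regularity.** Let $\bar z(u')$ be the average of $z(u,u')$ over the $u$ with $\sigma(u)=\sigma(u')$. After two turns, a chain has exactly its stationary law $(1+\theta\bar z(u')b')/\nu$. So all frequencies are at least $1/(4\nu)\ge1/n$. In 30 lazy steps both chains get two turns with probability above $0.9$, which gives condition 4 with $\tau=30$.

The distance of a chain from memoryless is $\theta/2$ times the average of $1-\bar z(u')^2$. Since $\mathbb E\bar z(u')^2=2/\nu$, both chains are $\gamma$-far except with probability at most $8/\nu$. We analyze the unconditioned distribution. Conditioning on regularity changes the expected accuracy by $O(1/n)$.

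**The stream.** Write $X_t=(u_t,b_t)$. The $u_t$ are independent and uniform, and independent of $(\sigma,z)$. Let $t^-$ be the last time before $t$ at which the chain of $X_t$ moved, and put $e_t=(u_{t^-},u_t)$. Let $\mathcal G$ consist of $\sigma$ and the whole sequence $(u_t)_{t\in\mathbb Z}$. Given $\mathcal G$ and $z$, the bits $b_t$ are independent with means $\theta z(e_t)$.

By averaging, we may fix the coins of the algorithm. Let $W_t$ be its memory after reading $X_1,\dots,X_t$, taken to be constant for $t\le0$. Information is measured in nats. We use the Donsker–Varadhan inequality

$$\mathbb E_Pf\le\mathrm{KL}(P\|P')+\ln\mathbb E_{P'}e^f,\tag{10}$$

in the manner of [16].

**Lemma 8.** *If $S\ge\nu$, then*

$$I(\sigma;W_T)=O\Big(\frac{\theta^4T}{\nu^2}\,\min\Big\{T,\ S\Big(\frac T{\nu^2}+\ln\nu\Big)\Big\}\Big).$$

*Proof.* Fix $t\le T$ and write $W=W_{t-1}$. The symbol $u_t$ is uniform given $(\sigma,W)$. A sign of mean $x$ has entropy at least $\ln2-x^2$. Therefore

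$$I(\sigma;W_t)-I(\sigma;W)\le I(\sigma;X_t\mid W)\le\ln2-H(b_t\mid W,\mathcal G)\le\theta^2\,\mathbb E\big[\mathbb E[z(e_t)\mid W,\mathcal G]^2\big].\tag{11}$$

We bound the last expectation in three steps.

*Step 1: one transition.* Fix $\mathcal G$. For a pair $e$, let $Y_e^t$ list the bits $b_s$ with $1\le s<t$ and $e_s=e$. Let $n_e$ be its length, and let $J_e=I(Y_e^t;W)$ at this value of $\mathcal G$. The pairs $(z(e),Y_e^t)$ are independent over $e$, and $W$ is a function of the lists. So $\mathbb E[z(e)\mid W]=\mathbb E[\psi_e\mid W]$, where

$$\psi_e=\mathbb E[z(e)\mid Y_e^t]=\tanh\Big(\operatorname{artanh}(\theta)\sum_{b\in Y_e^t}b\Big).$$

The variable $\psi_e$ is symmetric, and

$$|\psi_e|\le\min(1,2\theta^2n_e)+2\theta\Big|\sum_{b\in Y_e^t}\big(b-\theta z(e)\big)\Big|.$$

The first term is at most $\theta\sqrt{2n_e}$. Hoeffding's inequality controls the second, so $\psi_e$ is subgaussian with variance proxy $O(\theta^2n_e)$.

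Apply (10) to multiples of $\psi_e$, comparing the law of $Y_e^t$ given $W$ with its marginal law. This bounds $\mathbb E[\psi_e\mid W]^2$ by $O(\theta^2n_e)$ times the divergence, whose mean is $J_e$. Together with $\mathbb E\psi_e^2=O(\theta^2n_e)$, it gives

$$\mathbb E\big[\mathbb E[z(e)\mid W]^2\big]=O\big(\theta^2n_e\min(1,J_e)\big).\tag{12}$$

*Step 2: the memory cannot anticipate $e_t$.* We claim that, averaging over $\mathcal G$,

$$\mathbb EJ_{e_t}\le\frac2\nu\Big(\frac S\nu+4\Big).\tag{13}$$

The numbers $J_e$ depend only on $\sigma$ and $(u_s)_{s<t}$. Condition on these and on $\sigma(u_t)$. This fixes $t^-$ and $u=u_{t^-}$, and leaves $u_t$ uniform on $\nu/2$ values. The lists are independent given $\mathcal G$, so the average of $J_{e_t}$ is at most $(2/\nu)\,I(Y^t_{u,\cdot};W)$. Here $Y^t_{u,\cdot}$ collects the lists of all pairs beginning with $u$.

Given $\mathcal G$, the variables $Y^t_{u,\cdot}$ and $W$ are determined by $Y^{t^-}_{u,\cdot}$ and $W_{t^--1}$, respectively, together with the bits $b_s$ for $t^-\le s<t$. Hence

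$$I(Y^t_{u,\cdot};W)\le J'_u+2(t-t^-),\qquad\text{where }J'_u=I(Y^{t^-}_{u,\cdot};W_{t^--1}).$$

By independence again, $\sum_uJ'_u\le S$. The numbers $J'_u$ depend only on $\sigma$, $t^-$ and $(u_s)_{s<t^-}$. Given these, $u_{t^-}$ is uniform on $[\nu]$, because $\sigma$ is balanced. Since $\mathbb E(t-t^-)=2$, we obtain (13).

*Step 3: the counts.* Condition on $\sigma$ and the path of the switch. For $s<t$, the event $e_s=e_t$ has probability at most $4/\nu^2$, even when $s=t^-$. Thus $\mathbb En_{e_t}\le4T/\nu^2$.

For fixed $e$, the events $e_s=e$ are independent over the odd-numbered turns of a chain, and also over its even-numbered turns. Each has probability at most $4/\nu^2$. By the Chernoff bound, there is $n_*=O(T/\nu^2+\ln\nu)$ such that $\max_en_e\le n_*$ except with probability $1/(\nu T)$. With (13), this gives

$$\mathbb E\big[n_{e_t}\min(1,J_{e_t})\big]\le\min\Big\{\frac{4T}{\nu^2},\ \frac{10n_*S}{\nu^2}+\frac1\nu\Big\}.$$

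Combine this with (11) and (12), and sum over $t$. ∎

*Proof of Theorem 2.* Let $T\le\varepsilon T^*/\ln n$. If $T^*=n^{3/2}/\gamma^2$, the first bound in Lemma 8 gives $I(\sigma;W_T)=O(\varepsilon n)$. Otherwise we have both

$$\gamma^4TS\ln n\le\varepsilon n^3\qquad\text{and}\qquad\gamma^4T^2S\le\varepsilon^2n^5,$$

and the second bound gives the same conclusion.

The output is a function of $W_T$. Let $\hat\sigma(u)\in[-1,1]$ be the average of the labels it gives to $(u,+1)$ and $(u,-1)$. Under the better naming of the chains, the fraction of correct labels is $\frac12+|\langle\hat\sigma,\sigma\rangle|/(2\nu)$.

For fixed $\hat\sigma$, Hoeffding's bound for sampling without replacement [9] gives $\mathbb Ee^{x|\langle\hat\sigma,\sigma\rangle|}\le2e^{\nu x^2}$. Apply (10) to the joint law of $(\sigma,W_T)$ and the product of its marginals, and optimize over $x>0$. We obtain

$$\frac{\mathbb E|\langle\hat\sigma,\sigma\rangle|}{2\nu}\le\sqrt{\frac{I(\sigma;W_T)+\ln2}\nu}=O\big(\sqrt\varepsilon+n^{-1/2}\big).\qquad∎$$

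**Remark.** The same family shows that learning the matrices costs much more than finding the partition. Each bit $b_t$ has entropy at least $\ln2-\theta^2$ given $z$ and $\mathcal G$, so $I(z;W_T\mid\mathcal G)\le\min(\theta^2T,S)$. An estimate whose rows have average total variation error at most $\theta/10$ predicts at least $4/5$ of the $\nu^2/2$ relevant signs. This requires $\Omega(\nu^2)$ nats. Hence it needs $T=\Omega(n^2/\gamma^2)$ and $S=\Omega(n^2)$, even when $\sigma$ is known.

## 5 Conclusions and Open Problems

For regular mixtures in which $1/\beta$, $\tau$ and $\log(1/\gamma)$ are polylogarithmic in $n$, we have determined the worst-case trade-off between length and storage up to polylogarithmic factors, for all $S\ge(n/\gamma)\operatorname{polylog}n$. Partial and exact recovery have the same threshold up to these factors, and an efficient algorithm attains it.

We have not optimized the dependence on $\beta$ and $\tau$. For a sparse switch, $\beta$ can be exponentially small in $k$. It would be interesting to know whether exhaustive search beats efficient algorithms when $k$ grows polynomially with $n$.

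For small $\gamma$, the range $n\le S\le n/\gamma$ has a lower bound but no matching algorithm. The corresponding trade-offs for several passes, for chains of higher order, and for overlapping state sets are also left open.
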